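# On the Limits of Coordination against Auto-Bidding Outsiders

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Zhang, Feng and Lin showed that symmetric value maximizers running mirror descent lose no value, asymptotically, by letting only their highest-value member bid, provided the competing bid is i.i.d. over time. We show that this guarantee fails completely once two outside bidders also run mirror descent. Our markets are repeated second-price auctions with bounded, independent values and a random reserve price.

First, take any coalition of $N\ge2$ bidders with i.i.d. values from a continuous distribution with support $[0,1]$. There is a market in which it wins at least a $1-\varepsilon$ fraction of the auctions when bidding independently, and at most an $\varepsilon$ fraction when coordinating. This holds for all mirror maps and initializations, and for every no-regret coordination mechanism. Second, coordination always secures the value of truthful bidding against the reserve, minus the outsiders' expected highest value. This bound is tight for vanishingly small outsiders: from the standard initialization, two outsiders with values at most $\varepsilon$ can make coordination reduce the coalition's value per round from $1-\varepsilon$ to $\varepsilon$. Third, the loss can be an unbounded factor even when all values are uniformly distributed.

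## 1 Introduction

An agency that runs several auto-bidders in one ad auction has a simple way to save money. It can submit only the bid of the client with the highest value, so that its clients stop setting each other's prices. A value maximizer with a Return-on-Spend (RoS) constraint then spends the savings on more impressions.

Guan, Zhang, Feng and Lin [1] analyzed this rule for mirror-descent auto-bidders with i.i.d. values. Under continuity assumptions, they proved that the coalition's long-run value is at least its value under independent bidding (their Theorem 4.1). Under a further distributional condition, they proved that the rule is optimal (their Theorem 4.2). In their model the rest of the market is a single bid drawn i.i.d. in each round. The first direction they propose for future work is to let the outside bidders be auto-bidders too.

We add such *outsiders* to their model, keeping the auction, the algorithm and the independence of values. The main contributions are the following. In each, the market is fixed and the horizon tends to infinity.

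**Every coalition can be ruined.** Fix $N\ge 2$ and a continuous value distribution with support $[0,1]$. With two suitable outsiders and a random reserve, coordination lowers the coalition's winning rate from at least $1-\varepsilon$ to at most $\varepsilon$ (Theorem 3.1). This holds from every initialization, so it is not a matter of equilibrium selection. It also holds for every coordination mechanism with sublinear regret and sublinear RoS violation. A coalition therefore cannot always have both low regret and a constant fraction of its independent value.

**Tiny outsiders suffice, and truthful bidding is the exact guarantee.** The outsiders in Theorem 3.1 have large values, so one might hope that small outsiders cause only a small loss. We prove that coordination always earns the value of truthful bidding against the reserve, minus the outsiders' expected highest value (Theorem 4.1). Nothing more can be guaranteed as the outsiders' values tend to zero. For every $\tau\in[0,1]$ we give a market with outsiders' values at most $\varepsilon$ and truthful value about $\tau$. From the initialization used in [1], independent bidding earns about $1$ and coordination earns about $\tau$ (Theorem 4.2).

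**Uniform values suffice.** With four bidders whose values are uniform, and a reserve that is occasionally very high, the loss can be an unbounded factor (Theorem 5.1).

The same chain of events drives all three examples. One outsider, $A$, sets the prices paid by another, $P$, and this keeps $P$'s bids low. Coordination lets the coalition bid more, which raises $A$'s costs and forces $A$ to bid less. Then $P$ has money to spare and raises its bids against the coalition.

### 1.1 Related Work

Sending one representative of a bidding ring to a second-price auction goes back to Graham and Marshall [2]. Chen et al. [3] study coordinated pacing with budgets, and show that a natural rule can hurt one member of an asymmetric coalition. Like [1], they assume an i.i.d. outside bid. In other economic models it is classical that joint optimization can hurt a group once others react; see Aumann [4] and Salant, Switzer and Reynolds [5].

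The closest negative results concern auto-bidding equilibria and dynamics. Li and Tang [6] and Alimohammadi, Mehta and Perlroth [7] show that an advertiser can gain by tightening its reported constraint. Li and Tang also encode circuits using reserve prices as thresholds. Paes Leme et al. [8] show that one auto-bidder can repress another by setting its price, and obtain bistability and logic gates. Anagnostides et al. [9] obtain chaos. We borrow the ideas of repression, thresholds and bistability from this work.

Those constructions specify values item by item, so the designer chooses which bidders meet on which items. That amounts to correlated values, and the constructions do not address coordination. Here values are independent, all bidders meet in one auction, and we analyze the stochastic learning process itself.

Mirror-descent auto-bidding is due to Balseiro, Lu and Mirrokni [10] and Feng, Padmanabhan and Wang [11]. Yang, Kumar and Kroer [12] show that low regret forces a pacing multiplier to be nearly constant in smooth markets, and deduce that joint no-regret is computationally hard. Our Lemma 3.3 applies the same Lagrangian idea to arbitrary bids. The impossibility we derive is unconditional and concerns the value that a no-regret coalition receives.

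## 2 Model: Coordination with Auto-Bidding Outsiders

**Repeated second-price auctions.** There are $T$ rounds. In each, the $N$ coalition *members* draw values i.i.d. from a continuous distribution $F$ on $[0,1]$, and $v_{(N)}$ denotes the largest. Each *outsider* $j$ draws a value $w_j$ from its own distribution. A reserve $d$, which is the i.i.d. outside bid of [1], is drawn from a bounded distribution. All draws are independent, and $B\ge1$ bounds all values. A *market* consists of these distributions and does not depend on $T$.

The highest bid wins, counting $d$ as a bid, and the winner pays the second highest. Ties follow a fixed priority order, and a zero bid never wins. Bidder $j$'s utility $g_{j,t}$ is its value minus its payment if it wins, and zero otherwise. Its RoS constraint is $\sum_t g_{j,t}\ge0$.

**Mirror-descent auto-bidders.** Bidder $j$ has a mirror map $h_j$ whose derivative is an increasing bijection from $(0,\infty)$ to $\mathbb R$. It bids its value times the *multiplier* $m_{j,t}=1+1/\lambda_{j,t}$. In the coordinate $z_{j,t}=-h_j'(\lambda_{j,t})$, the update of [1] is
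$$z_{j,t+1}=z_{j,t}+g_{j,t}/\sqrt T .$$
Thus $m_j\in(1,\infty)$ is a continuous increasing function of $z_j$. Initial multipliers do not depend on $T$. The *standard initialization* is $\lambda_{j,1}=1$, that is, $m_{j,1}=2$.

**Independent and coordinated bidding.** Outsiders always run mirror descent. Under *independent bidding* (I), so does every member. Under *coordinated bidding* (C), only the highest-value member submits its mirror-descent bid, and the others bid zero. We write $V^I,V^C$ for the coalition's expected value per round, and $X^I,X^C$ for the expected fraction of rounds it wins. Its highest bid in round $t$ is $c_t$.

**Drift.** Given the history before round $t$, let $G_{j,t}$ be the expectation of $g_{j,t}$, called the *drift*. Let $\pi_{j,t}$ be the conditional probability that $j$ wins. When we call a drift positive or negative on a set of states, we mean that it is bounded away from zero there. "W.h.p." means with probability $1-o(1)$. A property holds *eventually* if w.h.p. it holds in all rounds after the first $O(\sqrt T)$. Constants may depend on everything except $T$.

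The next lemma turns signs of drifts into statements about the process.

**Lemma 2.1 (Drift).** *Fix a mirror-descent bidder, constants $\gamma>0$ and $\bar m$, and levels $1<u<u'$. W.h.p. the following hold for all intervals $J$ of rounds on which $m_t\le\bar m$. For $[s,t)\subseteq J$,*
$$\Big|\sqrt T(z_t-z_s)-\sum_{r=s}^{t-1}G_r\Big|\le\frac\gamma2\sum_{r=s}^{t-1}\pi_r+\log^2T. \tag{1}$$

*(a) If $G_t\le-\gamma\pi_t$ whenever $t\in J$ and $m_t\in[u,u']$, the updates in $J$ do not take $m$ from at most $u$ to above $u'$.*

*(b) If $G_t\le-\gamma$ whenever $t\in J$ and $m_t\ge u$, then $m_t\le u'$ after the first $O(\sqrt T)$ rounds of $J$.*

*(c) If $G_t\le-\gamma+e_t$ whenever $t\in J$ and $m_t\ge u$, where $e_t\ge0$, then $m_t>u'$ in at most $\frac2\gamma\sum_t e_t+o(T)$ rounds of $J$.*

*The symmetric statements hold for positive drift. For (b) and (c), they require that $J$ start within the first $O(\sqrt T)$ rounds.*

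A reserve that is sometimes very high keeps all multipliers bounded.

**Lemma 2.2 (Boundedness).** *Suppose each bidder's value is positive with probability at least $\rho$, and $\Pr[d=H]\ge\rho$ for some $H\ge4B/\rho^2$. Then w.h.p. all multipliers stay below a constant $\bar m$, in both scenarios. For outsiders this holds however the coalition bids, as long as it does not see the current reserve or the outsiders' current values.*

We also use the clipped violation bound of [1, Appendix B.1].

**Lemma 2.3 ([1]).** *On every sample path, a mirror-descent bidder satisfies $\sum_t\max\{g_t,-B\}\ge-o(T)$, with a deterministic error term.*

All three lemmas are proved in Appendix A.

## 3 Coordination Can Ruin Any Coalition

A *coordination mechanism* chooses the members' bids from their current values and the entire past. It may randomize and may know the market. Let $y_t$ be the highest bid from outside the coalition, including the reserve. For $\mu\ge1$, define
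$$\mathrm{Val}(\mu)=\sum_t v_{(N),t}\,\mathbb I\{\mu v_{(N),t}>y_t\},\qquad \mathrm{Ut}(\mu)=\sum_t (v_{(N),t}-y_t)\,\mathbb I\{\mu v_{(N),t}>y_t\}.$$
Let $\mathrm{OPT}=\sup\{\mathrm{Val}(\mu):\mathrm{Ut}(\mu)\ge0\}$ be the value of the best feasible multiplier in hindsight.

**Definition 3.1.** A coordination mechanism is *no-regret* in a market if the coalition's expected total value is at least $\mathbb E[\mathrm{OPT}]-o(T)$ and its expected total utility is at least $-o(T)$.

This is a weak requirement. The benchmark uses a single multiplier, and the members may pool their RoS constraints.

**Theorem 3.1.** *Let $N\ge2$, let $F$ be continuous with support $[0,1]$, and let $\varepsilon\in(0,1)$. There is a market with two outsiders in which, for all mirror maps and initial multipliers:*

1. *Independent bidding satisfies $\liminf_T X^I\ge1-\varepsilon$ and $\liminf_T V^I\ge(1-\varepsilon)\,\mathbb E_F[v]$.*
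2. *Coordinated bidding satisfies $\limsup_T V^C\le\limsup_T X^C\le\varepsilon$.*
3. *The bounds in part 2 hold for every no-regret coordination mechanism.*

### 3.1 Proof of Theorem 3.1

**The market.** Put $\nu=\mathbb E[v_{(N)}]$ and $\rho=\varepsilon/8$. Choose $\alpha$ large in terms of $F,N,\varepsilon$, and set
$$\kappa=\frac1{\alpha-1},\qquad L=10\alpha^2,\qquad R=\frac{(2-\nu/2)\,\alpha}{\rho}.$$
Then $2\alpha<R<\alpha^2$. Choose $H\ge4L/\rho^2$ so large that $(4\alpha/H)^\kappa\le\varepsilon$.

- Outsider $A$ has value $2\alpha$ with probability $\rho$. Otherwise it has value $0$ and is *absent*. Its positive bid is $a=2\alpha m_A$.
- Outsider $P$ has distribution function $(x/L)^\kappa$ on $[0,L]$, with mean $10\alpha$. Its largest possible bid is $p=Lm_P$.
- The reserve is $d=\max\{d_1,d_2\}$, with $d_1,d_2$ independent. Here $d_1=R$ with probability $\rho$, $d_2=H$ with probability $\rho$, and each is otherwise $0$.

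Write $b_A,b_P$ for the outsiders' realized bids. Since $\kappa/(1+\kappa)=1/\alpha$, integration gives
$$\mathbb E[b_P\mid b_P<b]=\min\{b,p\}/\alpha, \tag{2}$$
and, for $0\le x<b\le p$,
$$\mathbb E\big[(v-\max\{x,b_P\})\,\mathbb I\{b_P<b\}\big]=p^{-\kappa}\Big(b^\kappa\big(v-\tfrac b\alpha\big)-\frac{x^{1+\kappa}}{1+\kappa}\Big). \tag{3}$$

In (3), $P$'s multiplier enters only through a positive factor. It changes how often the others win, but not the direction in which they adjust. Influence therefore runs from the coalition to $A$ and then to $P$, although everyone bids in the same auction. The following lemmas trace this chain, and are proved in Appendix B.

**Lemma 3.1.** *Under independent bidding, eventually*
$$m_i\le\alpha\nu/4\ \text{ for all members},\qquad \alpha^2\nu/8\le a\le3\alpha^2,\qquad p\le6\alpha^2(1-\rho)^{-1/\kappa}.$$

Call the coalition *aggressive* if the expected number of rounds with $|c_t-\alpha v_{(N),t}|>1$ is $o(T)$.

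**Lemma 3.2.** *Under coordinated bidding, the coalition is aggressive.*

**Lemma 3.3.** *Under every no-regret coordination mechanism, the coalition is aggressive.*

**Lemma 3.4.** *An aggressive coalition wins at most $\varepsilon T+o(T)$ rounds in expectation.*

Lemmas 3.2–3.4 give parts 2 and 3. For part 1, consider a round in which the bounds of Lemma 3.1 hold. The event that $A$ is absent, $d=0$ and $b_P<1/\alpha$ has probability at least $(1-\rho)^4(6\alpha^3)^{-\kappa}$. As $\alpha\to\infty$ this tends to $(1-\rho)^4\ge1-\varepsilon/2$. On this event the coalition wins whenever $v_{(N)}>1/\alpha$, which proves the bound on $X^I$.

On the same event, the coalition receives at least $v_{i^\circ}-1/\alpha$, where $i^\circ$ is the member with the highest bid. The probability that $i=i^\circ$ is nondecreasing in $v_i$. Chebyshev's association inequality therefore gives $\mathbb E[v_{i^\circ}]\ge\mathbb E[v]$, which proves the bound on $V^I$ for large $\alpha$. $\square$

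## 4 Negligible Outsiders Erase the Gains from Overbidding

Let $V^{\rm Truth}=\mathbb E[v_{(N)}\mathbb I\{v_{(N)}>d\}]$ be the coalition's value from bidding truthfully against the reserve alone. Small outsiders cannot take much of this value.

**Theorem 4.1.** *In every market, with any number of outsiders and for all mirror maps and initial multipliers,*
$$\liminf_T V^C\ \ge\ V^{\rm Truth}-\mathbb E\big[\max_jw_j\big].$$

*Proof.* Suppose $v_{(N)}>d$ and the coalition loses. Then an outsider wins and pays at least $v_{(N)}$. So in every round, the outsiders' utilities clipped below at $-B$ sum to at most
$$\max_jw_j-v_{(N)}\,\mathbb I\{v_{(N)}>d\text{ and the coalition loses}\}.$$
Sum over rounds, apply Lemma 2.3 to each outsider, and take expectations. $\square$

Everything above this level can be lost, however small the outsiders are.

**Theorem 4.2.** *Let $N\ge2$, $\tau\in[0,1]$ and $\varepsilon\in(0,1)$. There is a market with $|V^{\rm Truth}-\tau|\le\varepsilon$, a reserve of at most $5$, and two outsiders whose values never exceed $\varepsilon$, with the following property. For all mirror maps, from the standard initialization,*
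$$\liminf_T V^I\ge1-\varepsilon\qquad\text{and}\qquad\limsup_T V^C\le\tau+\varepsilon .$$

All values in this market lie in $[0,1]$. For $\tau=0$, the gap between the two scenarios is therefore essentially as large as it could be.

**Proof sketch.** The coalition earns a surplus in a few cheap rounds. It spends this surplus in many rounds whose reserve is just above its value. Outsider $P$ can remove the surplus by bidding just below the coalition in the cheap rounds, which it does not need to win.

The two outsiders repress each other, so they have two stable configurations. In one, $A$ bids high and $P$ bids low, and in the other the roles are reversed. The market starts in the first and stays there under independent bidding. Coordination raises the members' multipliers enough to push it into the second. It then stays there, whatever happens to those multipliers afterwards. The full proof is in Appendix C.

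## 5 Extensions: Uniform Valuations and a Single Outsider

**Uniform valuations.** Changing a bidder's RoS target is the same as rescaling its values. The next market therefore consists of four bidders with i.i.d. uniform values who differ only in their targets.

**Theorem 5.1.** *There are constants $W,L,c^*>0$ with the following property. Let two members have values $U[0,1]$, and let two outsiders have values $U[0,W]$ and $U[0,L]$. Fix $\rho\in(0,1)$, and let the reserve be $H\ge 4L/\rho^2$ with probability $\rho$ and $0$ otherwise. For all mirror maps and initial multipliers,*
$$\liminf_T V^I\ge c^*(1-\rho)\qquad\text{and}\qquad\limsup_T V^C\le4/H.$$

The ratio is unbounded as $H\to\infty$, though the constant $c^*$ is small.

**A single outsider.** Our examples use two outsiders. With only one, coordination has a steady state at least as good as any symmetric independent one. Suppose all members use multiplier $\mu$ and the outsider uses $\omega$. Let $G_I(\mu,\omega)$ and $G_C(\mu,\omega)$ be the coalition's total drift in the two scenarios. Let $G_O(\mu,\omega)$ be the outsider's drift, which is the same in both.

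**Proposition 5.2.** *Suppose there is one outsider, its value distribution is continuous, and the hypothesis of Lemma 2.2 holds. If $G_I=G_O=0$ at $(\mu_0,\omega_0)\in[1,\infty)^2$, then $G_C=G_O=0$ at some $(\mu,\omega)\in[1,\infty)^2$ with $\mu\ge\mu_0$ and $\mu/\omega\ge\mu_0/\omega_0$. There each member almost surely wins every auction that it won at $(\mu_0,\omega_0)$.*

Both results are proved in Appendix D.

## 6 Discussion

The benefit of coordination proved in [1] depends on the rest of the market not reacting. With two auto-bidding outsiders, a larger coalition does not restore it, and neither does lower regret or a small bound on the outsiders' values. Three questions remain.

- *One outsider.* Proposition 5.2 concerns steady states only. We do not know whether the dynamics can reach a much worse one.
- *Intermediate outsiders.* We have shown that Theorem 4.1 is tight as the outsiders' values vanish. The best dependence on $\mathbb E[\max_jw_j]$ is open.
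- *Realistic scales.* Our results are asymptotic and use widely separated parameters. They do not say how large the loss is at practical horizons.

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 2.1

Let $K=\bar mB$, so that $|g_r|\le K$ when $m_r\le\bar m$. The martingale differences $\xi_r=(g_r-G_r)\mathbb I\{m_r\le\bar m\}$ satisfy $|\xi_r|\le2K$ and have conditional variance at most $K^2\pi_r$. Put $\theta=\min\{1/(2K),\gamma/(2K^2)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\pm\theta\xi_r}$ is at most $e^{\theta\gamma\pi_r/2}$. By Markov's inequality and a union bound over $s,t$, inequality (1) fails with probability at most $2T^2e^{-\theta\log^2T}=o(1)$. Assume from now on that it holds.

(a) A crossing contains a stretch of rounds with $m\in[u,u']$ over which $z$ rises by a positive constant. By (1), the rise is at most $\log^2T/\sqrt T$, a contradiction for large $T$.

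(b) Since $z$ is bounded above, (1) shows that an initial run of rounds with $m\ge u$ lasts $O(\sqrt T)$ rounds. After it, (a) applies.

(c) Consider the maximal runs with $m\ge u$ that contain a round with $m>u'$. Apart from a run that starts $J$, each begins within one step of level $u$ and so has length $\Omega(\sqrt T)$. Hence there are $O(\sqrt T)$ runs. For a run of length $n$, apply (1) between its first and last rounds:
$$-K\le-\gamma(n-1)/2+\sum_{t\in\text{run}}e_t+\log^2T .$$
For a run that starts $J$, replace $K$ by $O(\sqrt T)$. Summing over runs proves (c).

The symmetric statements have the same proofs once $z$ is bounded below at the start of $J$. This holds during the first $O(\sqrt T)$ rounds: upward steps are at most $B/\sqrt T$, so $m$ stays bounded, and so downward steps are $O(1/\sqrt T)$. $\square$

### A.2 Proof of Lemma 2.2

Let $w$ be a bidder's value. Choose $u$ above its initial multiplier with $\Pr[uw>H]\ge\rho/2$. Condition on a history with $m\ge u$. Let $E$ be the event that its bid is positive and beats every bid except possibly $d$.

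The event $E$ is independent of $d$, and $\Pr[E\mid w]$ is nondecreasing in $w$. Chebyshev's association inequality gives $\Pr[E,\ mw>H]\ge\Pr[E]\rho/2$. Therefore
$$G\le B\Pr[E]-H\rho\cdot\tfrac\rho2\Pr[E]\le-B\Pr[E]\le-B\pi .$$
Apply Lemma 2.1(a) with $u'=\bar m=u+1$. $\square$

### A.3 Proof of Lemma 2.3

We repeat the argument of [1]. Let $S_t=\sum_{r\le t}\max\{g_r,-B\}$, so that $z_{t+1}\le z_1+S_t/\sqrt T$. Fix $\xi>0$. For a constant $C$, the inequality $S_t\le-C\sqrt T$ implies $m_{t+1}\le1+\xi$, and hence $g_{t+1}\ge-\xi B$. Thus $S_T\ge-C\sqrt T-B-\xi BT$, and $\xi$ is arbitrary. $\square$

## B Omitted Proofs in Section 3

By Lemma 2.2, we may assume that all multipliers are at most $\bar m$. In scenarios I and C, each bidder's winning probability and expected value won are then bounded below, because all competing bids are arbitrarily small with positive probability. Also, given a bidder's value, its winning event is the intersection of $\{b_P<\text{its bid}\}$ with an event independent of $b_P$. We use this fact whenever we apply (2).

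### B.1 Proof of Lemma 3.1

**Step 1: A first bound on the members.** This step also applies under coordination. Suppose $m_i\ge\alpha+\frac12$. By (2), a member that wins with value $v$ pays in expectation at least $\min\{m_iv,p\}/\alpha\ge(1+\frac1{2\alpha})v$. Its drift is negative, so by Lemma 2.1(b), eventually every $m_i\le\alpha+1$.

**Step 2: Internal competition.** Suppose all members' multipliers are at most $\alpha+1$ and $m_i\ge\alpha\nu/8$. Let $b=m_iv_i$, and let $x$ be the highest bid of the other members. Member $i$ can win only when $A$ is absent and $d=0$. By (3),
$$\frac{p^\kappa G_i}{(1-\rho)^3}\le(2\alpha)^\kappa\Big(1-\frac\nu8\Big)\mathbb E[v]-\frac{\mathbb E[x^{1+\kappa}\,\mathbb I\{x<b\}]}{1+\kappa}. \tag{4}$$
Let $j\ne i$ have the largest multiplier among the other members.

- If $m_j\le\sqrt\alpha$, then $v_j\le x\le\sqrt\alpha$. The last expectation in (4) is at least $\mathbb E[v^{1+\kappa}]\Pr[v>8/(\nu\sqrt\alpha)]$, which tends to $\mathbb E[v]$ as $\alpha\to\infty$.
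- If $m_j>\sqrt\alpha$, that expectation is at least $\sqrt\alpha\;\mathbb E[v_j^2\,\mathbb I\{\max_{l\ne i}v_l<\nu v_i/16\}]$. This tends to infinity, because $F$ has full support.

Since $(2\alpha)^\kappa\to1$, the right side of (4) is at most $-\nu\,\mathbb E[v]/16$ for large $\alpha$. Hence eventually every $m_i\le\alpha\nu/4$.

**Step 3: Outsider $A$.** If $a\le\alpha^2\nu/6$, then $A$ pays at most $c+d_1+b_P$ when it wins. Its expected payment given a win is at most
$$\alpha\nu/4+\rho R+a/\alpha\le2\alpha-\alpha\nu/12,$$
so its drift is positive. If $a\ge2.5\alpha^2$, then by (2) this expected payment is at least $2.5\alpha$, so its drift is negative. Hence eventually $\alpha^2\nu/8\le a\le3\alpha^2$.

**Step 4: Outsider $P$.** Let $p^*=3\alpha^2(1-\rho)^{-1/\kappa}$, which exceeds $L$ for large $\alpha$. If $p\ge p^*$, then $\Pr[b_P>3\alpha^2]\ge\rho$. When $b_P>3\alpha^2$, $A$ is present and $d_2=0$, outsider $P$ wins and pays at least $a$. So for large $\alpha$,
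$$G_P\le10\alpha-\rho^2(1-\rho)\alpha^2\nu/8<0 .$$
Hence eventually $p\le2p^*$. None of our requirements on $\alpha$ involves $H$, the mirror maps or the initialization. $\square$

### B.2 Proof of Lemma 3.2

By Step 1 above, eventually $m_i\le\alpha+1$. If $m_i\le\alpha-\frac12$, then (3) with $x=0$ gives
$$G_i=\frac{(1-\rho)^3}{N}\Big(\frac{m_i}p\Big)^\kappa\,\mathbb E\big[v_{(N)}^{1+\kappa}\big]\Big(1-\frac{m_i}\alpha\Big)>0 .$$
So eventually $|m_i-\alpha|\le1$ for every member. $\square$

### B.3 Proof of Lemma 3.3

Write $v_t=v_{(N),t}$. Given the history, $y_t$ is independent of $(v_t,c_t)$ and has distribution function $(1-\rho)^3(y/p_t)^\kappa$ on $[0,2\alpha]$. Put $s_t=(1-\rho)^3p_t^{-\kappa}\,\mathbb E[v_{(N)}^{1+\kappa}]$. For $\mu\le\alpha$, the $t$-th terms of $\mathrm{Val}(\mu)$ and $\mathrm{Ut}(\mu)$ have conditional means
$$\mu^\kappa s_t\qquad\text{and}\qquad(1-\mu/\alpha)\,\mu^\kappa s_t .$$

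W.h.p. all $s_t$ exceed a positive constant. For fixed $\mu<\alpha$, Azuma's inequality then gives $\mathrm{Ut}(\mu)\ge0$ w.h.p. Thus $\mathbb E[\mathrm{OPT}]\ge(\mu/\alpha)^\kappa\,\mathbb E[\mathrm{Val}(\alpha)]-o(T)$. Let $\mu\uparrow\alpha$. Since $\mathbb E[\mathrm{Ut}(\alpha)]=0$ and $1+\kappa=\kappa\alpha$,
$$\mathbb E[\mathrm{OPT}]\ge\mathbb E[\mathrm{Val}(\alpha)+\kappa\,\mathrm{Ut}(\alpha)]-o(T)=\kappa\,\mathbb E\sum_t(\alpha v_t-y_t)_+-o(T).$$

Let $x_t$ indicate that the coalition wins. Its total value plus $\kappa$ times its total utility is at most $\kappa\sum_t(\alpha v_t-y_t)x_t$. The no-regret property therefore gives
$$\mathbb E\sum_t|\alpha v_t-y_t|\cdot\mathbb I\big\{x_t\ne\mathbb I\{\alpha v_t>y_t\}\big\}=o(T). \tag{5}$$

Suppose $|c_t-\alpha v_t|>1$. Then between $c_t$ and $\alpha v_t$ there is a subinterval of $(0,2\alpha)$ of length $\frac12$ at distance $\frac12$ from $\alpha v_t$. If $y_t$ falls in it, the $t$-th term of (5) is at least $\frac12$. While $p_t\le\bar mL$, the density of $y_t$ on $(0,2\alpha)$ is bounded below, so this has probability bounded below. Hence the expected number of rounds with $|c_t-\alpha v_t|>1$ is $o(T)$. $\square$

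No-regret mechanisms exist in this market. Always bidding $\alpha v_t$ for the highest-value member is one, because $\mathrm{OPT}\le\kappa\sum_t(\alpha v_t-y_t)_+$.

### B.4 Proof of Lemma 3.4

Let $e_t$ be the conditional probability that $|c_t-\alpha v_{(N),t}|>1$, so that $\mathbb E\sum_te_t=o(T)$. Let $\tilde c$ equal $\alpha v_{(N),t}$ on that event and $c_t$ otherwise. Computing the outsiders' drifts with $\tilde c$ in place of $c_t$ changes them by $O(e_t)$. Note that $\tilde c\le\alpha+1$ and $\mathbb E[\tilde c]\ge\alpha\nu-1$.

Suppose $a\ge1.5R$. When present, $A$ always beats $\tilde c$ and $d_1$, so conditioning on a win does not change their distribution. For large $\alpha$, its expected payment given a win is at least
$$\mathbb E\max\{\tilde c,d_1\}\ge\rho R+(1-\rho)(\alpha\nu-1)\ge2\alpha+\alpha\nu/4 .$$
Its winning probability against $\tilde c$ is bounded below, so $G_A\le-\gamma+O(e_t)$ for some $\gamma>0$. By Lemma 2.1(c), $a\le2R$ in all but $o(T)$ rounds in expectation.

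Now suppose $a\le2R$ and $p\le H$, and let $Y=\max\{\tilde c,b_A,d_1\}$. Then $\mathbb E[Y]\le\alpha+1+3\rho R\le8\alpha$. Whenever $P$ loses to $Y$, its value is at most $Y$. Its drift against $\tilde c$ is therefore at least
$$(1-\rho)\big(10\alpha-\mathbb E[Y]\big)\ge\alpha .$$
Apply the symmetric form of Lemma 2.1(c) with errors $O(e_t+\mathbb I\{a>2R\})$. It gives $p\ge H/2$ in all but $o(T)$ rounds in expectation. In each such round, the coalition wins with probability at most $e_t+(4\alpha/H)^\kappa\le e_t+\varepsilon$. $\square$

## C Omitted Proofs in Section 4

We prove Theorem 4.2.

### Step 1: The market

Let $\eta=\varepsilon/100$, $\rho=\eta/20$ and $r=1-2\eta-\rho$. Choose positive $q,\delta,\beta,\iota$ in this order, each sufficiently small in terms of $N$, $\eta$ and the earlier choices.

- A member is *high* with probability $1-q$, with value uniform on $[1-\beta,1]$. Otherwise it is *low*, with value uniform on $[(1-\beta)\iota,\iota]$.
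- Outsider $A$ always has value $4\iota$, and bids $a=4\iota m_A$.
- Outsider $P$ is *high* with probability $1-\beta$, with value $w=\eta/2+7\iota(1-\eta)$. Otherwise it is *low*, with value $5\iota w$. With $p=wm_P$, its two bids are $p$ and $5\iota p$.

The reserve has the following distribution.

| $d$ | $0$ | $1/2$ | $1-\beta$ | $1+\delta$ | $2$ | $5$ |
|---|---|---|---|---|---|---|
| probability | $\eta(1-\eta)$ | $\eta^2$ | $\tau r$ | $(1-\tau)r$ | $\rho$ | $\eta$ |

The outsiders' values are below $\varepsilon$, and $(1-\beta)(1-q)\tau r\le V^{\rm Truth}\le\tau+\eta$. Initially $m_i=2$, $a=8\iota$ and $p=2w<1/2$. At all times $p>w>8\iota$.

Call a round *open* if $d\le1/2$, and *quiet* if all members are low. These events have probabilities $\eta$ and $\ell=q^N$.

### Step 2: Signs of the drifts

We work in the box $Q=\{\text{all }m_i\le5.5,\ a\le0.6,\ p\le1.1\}$, where every low bid is at most $5.5\iota$.

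**Outsider $A$** wins only in quiet open rounds. If $a\ge6\iota$, it wins whenever the round is quiet, $P$ is low and $d=0$.

**(A1)** *If $a\ge0.55$, then $G_A<0$.* Given a win, $d=1/2$ with probability $\eta$. So the expected price is at least $\eta/2>4\iota$.

**(A2)** *If $a\ge6\iota$, and either $p\ge0.82$ or all $m_i\ge4.5$, then $G_A<0$.* Every price that $A$ pays is at least $4.1\iota$.

**(A3)** *If $a\le8\iota$, $p\le0.7$ and all $m_i\le3$, then $G_A>0$.* Here $A$ wins exactly when the round is quiet, $P$ is low and $d=0$. It pays at most $3.5\iota$.

**Outsider $P$** pays at least $1-\beta>w$ for any win outside the quiet open rounds. Put $c_0=(1-\beta)\ell\eta(1-\eta)$.

**(P1)** *If $p\ge1.05$, then $G_P<0$.* A high $P$ wins the quiet rounds with $d\in\{1-\beta,1+\delta\}$. So $G_P\le\ell\,(w-r(1-\beta)^2)$.

**(P2)** *If $p\ge0.65$ and $a\ge7\iota$, then $G_P\le c_0(7\iota-a)$.* A low $P$ never wins. A high $P$ wins all quiet open rounds, at average price at least $\eta/2+(1-\eta)a$.

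**(P3)** *If $p\le1-2\beta$ and $a\le7\iota$, then $G_P\ge c_0\min\{7\iota-a,\iota/2\}$.* Now $P$ wins only in quiet open rounds. In these rounds a high $P$ wins when $d=0$ and pays at most $\max\{a,6\iota\}$. Its utility is at least $w-\frac12$ when $d=\frac12$. Together these contribute at least $c_0(7\iota-\max\{a,6\iota\})$. A low $P$ can win only if $a<6\iota$, and its expected loss is then at most $6\iota\beta\ell\eta(1-\eta)\le c_0\iota/2$.

**Independent members.** Assume also that all $m_j\le3$ and $p\le0.7$.

**(I1)** *For some $\xi\in(0,\frac12)$, if $m_i\ge3-\xi$, then $G_i<0$.* Member $i$ gains at most $\beta$ when another member is high, so its expected gains are at most $\beta+q$. For small $\xi$, continuity and symmetry show that it has the highest bid with probability at least $1/(2N)$ when all members are high. If also $d=2$, it wins and loses at least $1$. Hence $G_i\le\beta+q-\rho(1-q)^N/(2N)$.

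**(I2)** *If $m_i\le1+3\delta$, then $G_i>0$.* It never loses more than $3\delta$. It gains at least $1/4$ when it is the only high member in an open round. Hence $G_i\ge(1-q)q^{N-1}\eta/4-3\delta$.

**Coordinated members.**

**(C1)** *If $m_i\ge5.4$, then $G_i<0$.* When selected and high, it always wins, and $\mathbb E[d]\ge1+2\eta$. Hence $NG_i\le-2\eta(1-\ell)+\iota$.

**(C2)** *If $m_i\le4.9$ and $p\le0.9$, then $G_i>0$.* When selected and high, it gains at least $0.1-\beta$ in open rounds. It can lose money only if $d\in\{1+\delta,2\}$. Hence
$$NG_i\ge(1-\ell)\big(\eta(0.1-\beta)-(\delta+\beta)-\rho(1+\beta)\big)-5\iota>0 .$$

### Step 3: Independent bidding

Consider the smaller box $\{\text{all }m_i\le3,\ 7.5\iota\le a\le0.6,\ p\le0.7\}$, which contains the initial state. By (I1), (A3), (A1) and (P2), the drift points inward near each face. Apply Lemma 2.1(a) up to the first exit. It shows that w.h.p. the process never leaves this box.

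By (I2), eventually every $m_i\ge1+2\delta$. High members then bid more than $1+\delta$. So a high member wins whenever one exists and $d\le1+\delta$, and
$$\liminf_TV^I\ge(1-\beta)(1-q)(1-\eta-\rho)\ge1-\varepsilon .$$

### Step 4: Coordination moves the outsiders to the other configuration

By (A1), (P1), (C1) and the same first-exit argument, w.h.p. the coordinated process stays in $Q$.

**Claim C.1.** *W.h.p. $p$ first exceeds $0.9$ at a round $t_1=O(\sqrt T)$.*

*Proof.* Apply Lemma 2.1(b) three times on the initial interval where $p\le0.9$. By (C2), all $m_i\ge4.5$ after $O(\sqrt T)$ rounds. By (A2), $a\le6.5\iota$ after $O(\sqrt T)$ more. By (P3), $p\ge0.95$ after $O(\sqrt T)$ more, so the interval must have ended by then. $\square$

**Claim C.2.** *W.h.p. $p\ge0.82$ in every round from $t_1$ on.*

*Proof.* Let $[t_0,t_2)$ be the maximal interval containing $t_1$ on which $p\ge0.82$, and suppose that $p_{t_2}<0.82$. Fix $\zeta\in(0,\frac12)$, to be chosen below.

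Starting at $t_0$, $p$ rises from below $0.83$ to above $0.86$. By (P2) and Lemma 2.1(a), some round $s_1\in[t_0,t_1)$ has $p\le0.86$ and $a<(7+\zeta)\iota$. Later $p$ falls from above $0.9$ to below $0.82$. By (P3) and the symmetric form of Lemma 2.1(a), some round $s_2\in[t_1,t_2)$ has $a>(7-\zeta)\iota$.

Since $z_P$ rises by at most $1/\sqrt T$ per round, $s_2-s_1\ge t_1-s_1\ge c_1\sqrt T$ for a constant $c_1>0$. On $[s_1,s_2)$, fact (A2) gives $G_A\le-\gamma$ whenever $a\ge6\iota$. Neither $c_1$ nor $\gamma$ depends on $\zeta$.

If $a$ were at most $6\iota$ somewhere in $[s_1,s_2)$, Lemma 2.1(a) would keep it at most $6.5\iota$ through round $s_2$, which is false. So $G_A\le-\gamma$ throughout, and (1) gives
$$z_{A,s_2}-z_{A,s_1}\le-\gamma c_1/2+o(1).$$
However, $a_{s_1}<(7+\zeta)\iota$ and $a_{s_2}>(7-\zeta)\iota$, and $z_A$ is a continuous increasing function of $a$. For small $\zeta$, the left side is therefore at least $-\gamma c_1/4$. This is a contradiction. $\square$

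By Claim C.2 and (A2), eventually $a\le6.5\iota$. By (P3), eventually $p\ge1-3\beta$.

### Step 5: Conclusion

Consider a round with $p\ge1-3\beta$. Let $n_t$ be the conditional probability that $d\ge1+\delta$ and the coalition wins. Such a win has utility at most $-\delta$, even after clipping at $-1$. Any other win has utility at most $3\beta$ if $P$ is high, and at most $1$ if $P$ is low. So the coalition's expected clipped utility is at most $4\beta-\delta n_t$.

Lemma 2.3 with $B=1$ now gives $\frac1T\mathbb E\sum_tn_t\le4\beta/\delta+o(1)$. Hence
$$\limsup_TV^C\le\eta+\tau+4\beta/\delta\le\tau+\varepsilon.\qquad\square$$

The outsiders are the cause of this loss. If they are deleted, (C1) and (C2) eventually keep every $m_i$ in $[4.5,5.5]$, and coordination earns at least $1-\varepsilon$.

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

Take $W$ large and $L=2W-1.08/W$. Call the outsiders $A$ and $P$. Their bids are uniform on $[0,a]$ and $[0,p]$, where $a=Wm_A$ and $p=Lm_P$. By Lemma 2.2 all multipliers are bounded, so winning probabilities are bounded below. Error terms in $W$ below have absolute constants.

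**Members.** A member that wins with bid $b$ pays in expectation at least $\frac23\min\{b,W\}$. Under coordination, equality holds for $b\le W$. So eventually $m_i\le2$ in both scenarios. Under coordination, $m_i$ eventually lies in any fixed neighborhood of $3/2$.

Under independent bidding, let $m$ and $m'$ be the multipliers of a member and its partner. Put $b=mv$ and $\bar x=\min\{b,m'\}$. The larger outsider bid has distribution function $y^2/(ap)$ on $[0,W]$. Integrating over the partner's bid $x$ gives
$$G=\frac{1-\rho}{ap\,m'}\,\mathbb E\int_0^{\bar x}\Big(b^3\big(\tfrac1m-\tfrac23\big)-\tfrac{x^3}3\Big)dx=\frac{1-\rho}{12\,ap\,m'}\,\mathbb E\Big[b^3\bar x\Big(\frac{12}m-8-\Big(\frac{\bar x}b\Big)^3\Big)\Big].$$
This is positive for $m\le1.32$, so eventually both multipliers are at least $1.3$. It is then negative for $m\ge1.39$. Indeed, for $m\in[1.39,1.5]$,
$$12/m-8<0.64<(1.3/1.5)^3\le(\bar x/b)^3,$$
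and for $m\ge1.5$ we have $12/m-8\le0$. So eventually both multipliers lie in $[1.3,1.4]$.

Let $S=\mathbb E[c^2]$, given the history. Since $\mathbb E[v_{(2)}^2]=\frac12$, eventually $S\in[S_-,S_+]$. This interval is $[0.845,0.98]$ in scenario I and $[1.124,1.126]$ in scenario C.

**Ordering the outsiders.** Suppose $m_P\le1.6$. When $P$ wins with value $w$, it pays in expectation at most $2+0.8w$. By Chebyshev's association inequality, $G_P\ge\pi_P(0.1L-2)>0$. So eventually $p\ge1.5L\ge2.9W$.

Next suppose $m_A\ge2.1$. When $A$ wins with value $w$, it pays in expectation at least $\frac12\min\{m_Aw,p\}\ge1.05w$. So eventually $a\le2.2W<p$.

**Outsider $A$.** Since $c\le2<a<p$,
$$G_A=\frac{1-\rho}{ap}\,\mathbb E\int_c^a\Big(\frac{b^2}{m_A}-\frac{b^2+c^2}2\Big)db=\frac{1-\rho}{6p}\Big((2W-a)a-3S+O(1/W)\Big).$$
The function $(2W-a)a$ decreases for $a\ge W$. Hence eventually
$$2W-\frac{3S_+}{2W}-O(W^{-2})\le a\le2W-\frac{3S_-}{2W}+O(W^{-2}).$$
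The bid $Y=\max\{c,b_A\}$ faced by $P$ has mean $a/2+S/(2a)$. Up to $O(W^{-2})$, this mean lies between
$$W-\frac{3S_+-S_-}{4W}\qquad\text{and}\qquad W-\frac{3S_--S_+}{4W}.$$
For large $W$, we get $\mathbb E[Y]\ge W-0.53/W$ in scenario I and $\mathbb E[Y]\le W-0.55/W$ in scenario C. The mean value of $P$ is $L/2=W-0.54/W$, which lies between the two.

**Outsider $P$.** In scenario C, if $p\le H$, then $G_P\ge(1-\rho)(L/2-\mathbb E[Y])>0$, as in Appendix B.4. So eventually $p\ge H/2$, and the coalition wins with probability at most $\Pr[b_P\le2]\le4/H$.

In scenario I, wins against the reserve $H$ only lower $P$'s drift. Also $\mathbb E[Y\,\mathbb I\{b_P<Y\}]=\mathbb E[Y^2]/p\le5W^2/p$. Thus
$$G_P\le(1-\rho)\big(-0.01/W+5W^2/p\big).$$
So eventually $p\le2000W^3$, regardless of $H$. The coalition receives at least $\frac12$ when both members' values exceed $\frac12$, both outsiders bid below $\frac12$, and $d=0$. This event has probability $(1-\rho)/(16ap)$, which gives a constant $c^*$ depending only on $W$. $\square$

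### D.2 Proof of Proposition 5.2

The drifts are continuous because ties have probability zero. By the proof of Lemma 2.2, there is $\bar\mu>\mu_0$ with $G_C(\bar\mu,\omega)\le0$ for all $\omega$.

Truthful bidding never loses money, so $G_O(\mu,1)\ge0$. Also $G_O(\mu,\mu\omega_0/\mu_0)\le0$ for $\mu\ge\mu_0$. To see this, scale both multipliers up from $(\mu_0,\omega_0)$ by a common factor. The outsider keeps its old wins at weakly higher prices, and each new win is against a reserve that is at least its value.

Write $\omega=1+s(\mu\omega_0/\mu_0-1)$ with $(\mu,s)\in[\mu_0,\bar\mu]\times[0,1]$. Map $(\mu,s)$ to the projection of $(\mu+G_C,\ s+G_O)$ onto this rectangle. By Brouwer's theorem the map has a fixed point. The boundary signs give $G_O=0$ there. They also give $G_C=0$, unless $\mu=\mu_0$ and $G_C<0$.

In that remaining case, $\omega\le\omega_0$ and $G_O(\mu_0,\omega)=G_O(\mu_0,\omega_0)=0$. The outsider has strictly negative utility on almost every auction that it wins with $\omega_0$ but not with $\omega$. These auctions must therefore have probability zero. So the coalition wins the same auctions at weakly lower prices, and
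$$G_C(\mu_0,\omega)\ge G_C(\mu_0,\omega_0)\ge G_I(\mu_0,\omega_0)=0,$$
a contradiction.

Finally, $\mu\ge\mu_0$ and $\mu/\omega\ge\mu_0/\omega_0$. A member whose bid exceeded both the reserve and the outsider's bid at $(\mu_0,\omega_0)$ therefore exceeds both at $(\mu,\omega)$. $\square$
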